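# A Short Proof of the No-Go Theorem for Three-Term Shift Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

*Parameter-shift rules* express the gradient of a quantum circuit through finitely many evaluations of that circuit. Anselmetti et al. gave a four-term rule for gates whose generator has eigenvalues $-\lambda,0,\lambda$ and conjectured that three terms cannot suffice. Koch proved this by reducing to a controlled rotation and solving a nonlinear system by computer algebra.

First, we give a proof in a few lines: we write down a polynomial that vanishes at all the shifts but whose derivative at the base point does not. Secondly, we strengthen the theorem. The same polynomial shows that $n$ equidistant frequencies require $2n$ evaluations, even if they are chosen adaptively and combined nonlinearly. A separate rank argument shows that three distinct eigenvalues always require four terms, even if the shifted gates are replaced by arbitrary unitaries.

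## 1 Introduction

Variational quantum algorithms train a parametrised circuit with a classical optimiser, which often needs gradients. These can be obtained on the quantum device by running the circuit at several shifted parameter values and taking a linear combination of the results. Each term of such a *shift rule* costs one more circuit, so it is natural to ask how few terms are possible.

Two terms suffice if the generator of the gate has two eigenvalues [1, 2]. For eigenvalues $-\lambda,0,\lambda$, Anselmetti et al. [3] found a four-term rule and conjectured that there is none with three terms. Koch settled this conjecture in his thesis [4, Section 4.2.3]. His no-go theorem is the subject of this paper. The analysis of barren plateaus in the same thesis is independent of it and is not treated here.

We are not aware of another proof of the theorem, although there are several related results. For two eigenvalues, Hubregtsen et al. [5] rule out gradient rules with one shifted and one unshifted evaluation. Wierichs et al. [6] construct $2n$-term rules for $n$ equidistant frequencies. Theis [7] and Lai et al. [8] show that these rules minimise the sampling cost, which is a different measure from the number of terms. Markovich et al. [9] arrive at $2n$ shifts for equidistant spectra by imposing an orthogonality condition on the shifts.

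Our main tool is classical. Testing a formula on a polynomial that vanishes at its nodes is the standard way to bound the degree of exactness of a quadrature rule [10]. The corresponding question for differentiation formulas is studied in [11]. Our contribution is to observe that this test replaces the whole of the computation in [4].

### 1.1 Main Contributions

- We prove the no-go theorem using a single test polynomial (Theorem 3.2). The complete proof consists of Lemma 3.1 and Section 3.2, and it relies on no cited result.
- We use the same polynomial to prove that the $2n$-term rules are optimal (Theorem 3.4), including against adaptive and nonlinear methods (Corollary 3.5).
- We extend the no-go theorem to all generators with at least three eigenvalues and to recipes built from arbitrary unitaries (Theorem 3.6).

### 1.2 Structure of this Paper

Section 2 fixes the definitions. In Section 3, we prove the no-go theorem and then give the extensions. Section 4 compares our proof with the original one.

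## 2 Background

Let $H$ be a Hermitian $d\times d$ matrix with orthonormal eigenvectors $|v_1\rangle,\dots,|v_d\rangle$ and eigenvalues $\lambda_1,\dots,\lambda_d$. We call the differences $\lambda_a-\lambda_b$ the *frequencies* of $H$. As in [4], we describe the gate $U(\theta)=e^{i\theta H}$ by its *doubled* matrix
$$C(\theta):=U(\theta)\otimes\overline{U(\theta)},$$
which represents the map $\rho\mapsto U(\theta)\rho\,U(\theta)^\dagger$. Throughout, $\lambda$ is a positive real number.

**Definition 2.1.** An *$m$-term shift rule* at $\theta$ is an identity
$$C'(\theta)=\sum_{j=1}^m \xi_j\,C(\theta+\alpha_j) \tag{1}$$
with shifts $\alpha_j\in\mathbb R$ and coefficients $\xi_j\in\mathbb C$.

The shifts need not be symmetric, distinct, or non-zero. This is the notion used in [4], except that we also allow complex coefficients. Pure states and observables each span the space of all matrices. Hence, (1) is equivalent to asking that $f'(\theta)=\sum_j\xi_jf(\theta+\alpha_j)$ for every *expectation value*
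$$f(\theta)=\langle\psi|U(\theta)^\dagger\, O\,U(\theta)|\psi\rangle .$$

## 3 Gradient Recipes

We begin by turning (1) into scalar equations and deducing the no-go theorem. Sections 3.3 and 3.4 contain the extensions and are not needed for its proof.

### 3.1 Parameter-Shift Rules

The following characterisation is standard (see for example [7, 9]).

**Lemma 3.1.** *The rule (1) holds iff every frequency $\omega$ of $H$ satisfies*
$$\sum_{j=1}^m\xi_j\,e^{i\omega\alpha_j}=i\omega .$$

*Proof.* The vectors $|v_a\rangle\otimes\overline{|v_b\rangle}$ form a basis, and $C(\theta)$ multiplies each by $e^{i\omega\theta}$, where $\omega=\lambda_a-\lambda_b$. Apply both sides of (1) to these vectors and divide by $e^{i\omega\theta}$. ∎

### 3.2 Proof of the No-Go Theorem

**Theorem 3.2 (Koch [4], conjectured in [3]).** *Let $H$ have the eigenvalues $-\lambda,0,\lambda$, with any positive multiplicities. Then $e^{i\theta H}$ has a shift rule with four terms, but none with fewer.*

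*Proof.* The frequencies are $k\lambda$ for $k=-2,\dots,2$. Suppose that (1) holds with $m\le3$ and put $z_j=e^{i\lambda\alpha_j}$. Lemma 3.1 says that
$$\sum_{j=1}^m\xi_j\,p(z_j)=i\lambda\,p'(1) \tag{2}$$
for $p(z)=z^{-2},z^{-1},1,z,z^2$, and hence for all linear combinations of these. The set $S=\{1,z_1,\dots,z_m\}$ has at most four elements, so
$$p(z)=z^{-2}\prod_{w\in S}(z-w)$$
is such a combination. It vanishes at every $z_j$, so the left-hand side of (2) is zero. Each element of the set $S$ contributes exactly one factor, so $1$ is a simple root and the right-hand side is non-zero. This is a contradiction.

For a four-term rule, take the shifts $\pm\frac{\pi}{4\lambda}$ and $\pm\frac{\pi}{2\lambda}$ with coefficients $\pm\lambda$ and $\pm\frac{1-\sqrt2}{2}\lambda$, respectively. The condition of Lemma 3.1 becomes $2\sin\frac{k\pi}{4}+(1-\sqrt2)\sin\frac{k\pi}{2}=k$, which holds for $k=-2,\dots,2$. ∎

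### 3.3 Shift Rules Beyond Four Terms

After his proof, Koch raises the problem of how many terms are needed for $n$ equidistant frequencies. Rules with $2n$ terms are known [4, 6, 8]. For completeness, we derive them by Lagrange interpolation.

**Lemma 3.3.** *Suppose that all frequencies of $H$ lie in $\{0,\pm\lambda,\dots,\pm n\lambda\}$, and let $0<t_1<\dots<t_n<\pi$. Then*
$$C'(\theta)=\sum_{j=1}^n\xi_j\left(C\big(\theta+\tfrac{t_j}{\lambda}\big)-C\big(\theta-\tfrac{t_j}{\lambda}\big)\right),
\qquad
\xi_j=\frac{\lambda}{2\sin t_j}\prod_{l\ne j}\frac{1-\cos t_l}{\cos t_j-\cos t_l}.$$

*Proof.* By Lemma 3.1 and symmetry, we need $2\sum_j\xi_j\sin(kt_j)=k\lambda$ for $k=1,\dots,n$. Write $\sin(kt)=q(\cos t)\sin t$, where $q$ is the Chebyshev polynomial of the second kind of degree $k-1$. Letting $t\to0$ gives $q(1)=k$. Since $\deg q<n$, interpolation at the $n$ distinct points $\cos t_j$ yields
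$$2\sum_{j=1}^n\xi_j\sin(kt_j)=\lambda\sum_{j=1}^n q(\cos t_j)\prod_{l\ne j}\frac{1-\cos t_l}{\cos t_j-\cos t_l}=\lambda q(1)=k\lambda. \qquad ∎$$

The matching lower bound follows by replacing $2$ with $n$ in the proof of Theorem 3.2.

**Theorem 3.4.** *Suppose that $\lambda,2\lambda,\dots,n\lambda$ are frequencies of $H$. Then every shift rule contains at least $2n$ shifts that are distinct and non-zero modulo $2\pi/\lambda$. If $H$ has no other positive frequencies, the minimum number of terms is exactly $2n$.*

*Proof.* Put $z_j=e^{i\lambda\alpha_j}$. If there are fewer than $2n$ such shifts, then $S=\{1,z_1,\dots,z_m\}$ has at most $2n$ elements. Thus,
$$p(z)=z^{-n}\prod_{w\in S}(z-w) \tag{3}$$
is a linear combination of $z^{-n},\dots,z^n$ and satisfies (2) by Lemma 3.1. This is impossible, since $p(z_j)=0$ for all $j$ and $p'(1)\ne0$. The last claim follows from Lemma 3.3. ∎

In particular, knowing the unshifted value for free does not save a term. The polynomial (3) can also be realised as an expectation value. This gives an indistinguishability argument of the kind used in [5].

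**Corollary 3.5.** *Suppose that $\lambda,2\lambda,\dots,n\lambda$ are frequencies of $H$, and fix $\theta_0\in\mathbb R$. No deterministic algorithm computes $f'(\theta_0)$ for every expectation value $f$ from fewer than $2n$ exact black-box evaluations of $f$. This holds even if it chooses the points adaptively and combines the values nonlinearly.*

*Proof.* Run the algorithm on the expectation value of $O=0$. Let $\theta_0+\alpha_1,\dots,\theta_0+\alpha_m$ be the points it queries, where $m<2n$. With $p$ as in (3), define
$$g(\theta)=\frac{p\big(e^{i\lambda(\theta-\theta_0)}\big)}{i\lambda\,p'(1)} .$$
This is a linear combination of the functions $e^{ik\lambda\theta}$ with $|k|\le n$. It vanishes at all queried points and has $g'(\theta_0)=1$.

For $|\psi\rangle=d^{-1/2}\sum_a|v_a\rangle$, we have
$$\langle\psi|U(\theta)^\dagger|v_b\rangle\langle v_a|U(\theta)|\psi\rangle=\tfrac1d\,e^{i(\lambda_a-\lambda_b)\theta}.$$
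Hence, $g(\theta)=\langle\psi|U(\theta)^\dagger A\,U(\theta)|\psi\rangle$ for some linear combination $A$ of the matrices $|v_b\rangle\langle v_a|$. The observable $(A+A^\dagger)/2$ has expectation value $\operatorname{Re}g$. The algorithm receives the same answers for $\operatorname{Re}g$ as for the zero function, but their derivatives at $\theta_0$ are $1$ and $0$. ∎

### 3.4 Recipes with Arbitrary Unitaries

More generally, a *gradient recipe* in the sense of [4, Chapter 4] may use any doubled unitaries in place of the shifted gates. We show that this does not help to go below four terms. The proof uses the standard passage to Choi matrices [12].

**Theorem 3.6.** *Let $H$ have at least three distinct eigenvalues. If*
$$C'(\theta)=\sum_{j=1}^m\xi_j\,V_j\otimes\overline{V_j}$$
*for some $\xi_j\in\mathbb C$ and $d\times d$ unitaries $V_j$, then $m\ge4$.*

*Proof.* Suppose that $m\le3$. We may assume that all $\xi_j\neq0$ and, after multiplying by $C(-\theta)$, that $\theta=0$. The left-hand side is then $i(H\otimes I-I\otimes\overline H)$.

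Write $|A\rangle$ for the column vector of the entries of a matrix $A$. A fixed rearrangement of entries turns $A\otimes\overline B$ into $|A\rangle\langle B|$, so
$$i\big(|H\rangle\langle I|-|I\rangle\langle H|\big)=\sum_{j=1}^m\xi_j\,|V_j\rangle\langle V_j| .$$
Since $I$ and $H$ are linearly independent, the range of the left-hand side is the plane spanned by $|I\rangle$ and $|H\rangle$. The span of the $|V_j\rangle$ contains this plane. It cannot be larger, because three linearly independent $|V_j\rangle$ would give the right-hand side rank three.

Therefore, some $V_j$ equals $aI+bH$ with $b\ne0$. As $V_j$ is unitary, every eigenvalue $\mu$ of $H$ satisfies $|a+b\mu|^2=1$. This quadratic equation in $\mu\in\mathbb R$ has at most two solutions, which is a contradiction. ∎

**Remark 3.7.** The bound is attained whenever $H$ has exactly three eigenvalues $\mu_0,\mu_1,\mu_2$, by decomposing the generator as in [13]. Write $H=\mu_0I+\sum_{r=1}^2(\mu_r-\mu_0)P_r$ with spectral projectors $P_r$, and let $W_r=e^{i\pi P_r/2}$. The matrix $C'(0)$ is real-linear in $H$ and vanishes for $H=I$. Applying Lemma 3.3 to each $P_r$ with $n=\lambda=1$ and $t_1=\pi/2$ gives
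$$C'(0)=\sum_{r=1}^2\frac{\mu_r-\mu_0}{2}\Big(W_r\otimes\overline{W_r}-W_r^\dagger\otimes\overline{W_r^\dagger}\Big).$$
Multiplying by $C(\theta)$ yields a four-term recipe at any $\theta$.

## 4 Discussion

### 4.1 Summary of Results

We have proved the no-go theorem by evaluating a hypothetical rule on one polynomial. For comparison, the proof in [4] has four stages:

1. It extracts the equations for the frequencies $0,1,2$ from the doubled $CR_Z$ gate and solves them for the coefficients, assuming distinct shifts.
2. It requires these coefficients to be real, which gives three polynomial equations that are solved in Mathematica.
3. It treats coinciding shifts separately.
4. It transfers the result to general gates through a diagram that simulates $CR_Z$.

The simplification comes from keeping the equations for the negative frequencies. For real coefficients they are conjugates of the others and look redundant. However, all five equations together are inconsistent for a linear reason, and the coefficients of $p$ give the combination that shows it. This removes the first two stages, along with the assumption that the coefficients are real. Taking the product over a set removes the third stage, and working in the eigenbasis removes the fourth.

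### 4.2 Discussion and Future Work

Our bounds concern exact methods that work for all states and observables. They do not cover methods that exploit a particular input state or use ancillae, such as the recipe in [4, Section 4.3].

Theorem 3.4 determines the minimum length of a shift rule for equidistant spectra. Theorem 3.6 and Remark 3.7 determine the minimum length of a unitary recipe for three eigenvalues. We have not determined either minimum for a general spectrum, and it would be interesting to know how far apart the two can be.
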